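\documentclass[aps,prl,twocolumn,10pt,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tpm}{\mu^{\mathrm{TPM}}}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\begin{document}

\title{A Catalytic Second Law Singles Out the Two-Point-Measurement Statistics of Entropy Production}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The average entropy production of a quantum process is a relative entropy $D(\rho\|\sigma)$, but its fluctuations have many inequivalent definitions. We consider all rules that assign a suitably integrable probability or real quasiprobability distribution to each pair of full-rank states in finite dimension. We require the rule to be the usual one for commuting states, to have mean $D(\rho\|\sigma)$, to be additive over two independent copies, and to obey a second law: under any quantum channel, the initial distribution thermomajorizes the final one with the help of a classical catalyst holding at most $k$ nats. We prove that no such rule exists for $k<1$, and that for every finite $k\ge1$ there is exactly one, the two-point-measurement (Nussbaum--Szko{\l}a) distribution. Positivity and the fluctuation theorem follow without being assumed. We also find all catalysts that serve every channel at once. The cheapest is a spin read along a random axis, and its second law is the monotonicity of the contrasts $\chi^2_\lambda$ behind the universal quantum thermodynamic uncertainty relation.
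\end{abstract}

\maketitle

\textbf{Introduction.---}
Fluctuating entropy production has been defined for quantum systems in many ways: by a two-point measurement (TPM) \cite{Kurchan,Tasaki,Landi}, by the spectrum of a work or entropy operator \cite{AN2005,Bai}, by quasiprobabilities \cite{Allahverdyan}, and by generating functions \cite{JOPP,BBJPP}. Information theory has the same ambiguity, since two noncommuting states can be replaced by two classical distributions in several inequivalent ways \cite{NS,Matsumoto13,HT,Capel}. Salazar \cite{Salazar} recently derived a thermodynamic uncertainty relation (TUR) for Petz $f$-divergences with operator convex $f$ from two ingredients. One is the Nussbaum--Szko{\l}a (NS) pair, which carries the TPM statistics. The other is a family of quadratic contrasts $\chi^2_\lambda$, of which these divergences are positive mixtures. Are these ingredients one choice among many, or does thermodynamics force them?

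We answer this in two steps. \emph{First}, we formulate a second law for whole distributions. \emph{Second}, we determine every definition of entropy production that obeys it along with three elementary requirements.

\emph{Step 1 (A second law for distributions).} For classical distributions $P,Q$, the stochastic entropy production is $S=\ln(P/Q)$, sampled from $P$. By Blackwell's theorem \cite{Blackwell}, a stochastic map takes one such pair to another exactly when
$\sum_i\min\{P_i,e^rQ_i\}=\langle\min\{1,e^{r-S}\}\rangle$
does not decrease for any real $r$. For thermal $Q$ this is thermomajorization \cite{HO}.

We weaken this law by allowing a catalyst \cite{Brandao}: an independent classical system, possibly with a continuum of states, that is returned unchanged. Only its own entropy production matters. We therefore call \emph{catalyst} any integrable real random variable $K$ with $\E e^{-K}\le1$. Its \emph{cost} $\E K\ge0$ is its relative entropy, or its excess free energy in units of $k_BT$. For a distribution $\mu$ of $S$, set
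\begin{equation}
F^K_\mu(r):=\int \E\min\{1,e^{\,r-s-K}\}\,d\mu(s).
\label{eq:F}
\end{equation}

\emph{Step 2 (Four requirements).} A \emph{pair} $(\rho,\sigma)$ consists of two full-rank density matrices of the same finite dimension, which may be one. A \emph{process} $(\rho,\sigma)\to(\rho',\sigma')$ is a quantum channel taking one pair to another. A \emph{rule} assigns to each pair a real signed measure $\mu_{\rho,\sigma}$ on $\mathbb R$ with
\begin{equation}
\mu(\mathbb R)=1,\qquad \int\big(|s|+e^{-s}\big)\,d|\mu|(s)<\infty .
\label{eq:adm}
\end{equation}
A catalyst $K$ \emph{serves} a process if $F^K_{\mu_{\rho,\sigma}}(r)\le F^K_{\mu_{\rho',\sigma'}}(r)$ for all $r$. Given a budget $0\le k<\infty$, the requirements are:
\begin{itemize}
\item[(A1)] \emph{Classical limit.} If $\rho,\sigma$ are diagonal in one basis, with entries $p_i,q_i$, then $\mu_{\rho,\sigma}=\sum_ip_i\,\delta_{\ln(p_i/q_i)}$.
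\item[(A2)] \emph{Average.} The mean of $\mu_{\rho,\sigma}$ is $D(\rho\|\sigma)=\Tr\rho(\ln\rho-\ln\sigma)$.
\item[(A3)] \emph{Second law.} Every process is served by some catalyst of cost at most $k$. The catalyst may depend on the process.
\item[(A4)] \emph{Additivity.} $\mu_{\rho\otimes\rho,\sigma\otimes\sigma}=\mu_{\rho,\sigma}*\mu_{\rho,\sigma}$.
\end{itemize}
We assume no measurement scheme, no continuity in the states, no positivity and no fluctuation theorem.

For $\rho=\sum_ip_i\proj{p_i}$ and $\sigma=\sum_jq_j\proj{q_j}$, the TPM rule is the entropy production of the NS pair,
\begin{equation}
\tpm_{\rho,\sigma}:=\sum_{ij}p_i\,|\langle p_i|q_j\rangle|^2\,\delta_{\ln(p_i/q_j)} .
\label{eq:tpm}
\end{equation}
Our first main result solves (A1)--(A4) for every budget.

\smallskip\noindent
\textbf{Theorem 1.} \emph{If $k<1$, no rule satisfies (A1)--(A4). If $1\le k<\infty$, exactly one does, namely $\tpm$.}
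\smallskip

Our second result describes what remains without additivity. For $0<\alpha<1$ put
\begin{equation}
M(\alpha):=\int e^{-\alpha s}\,d\mu_{\rho,\sigma}(s),\quad Z(\alpha):=\Tr\rho^{1-\alpha}\sigma^{\alpha},
\end{equation}
so that $M=Z$ for the TPM rule. Let $\ell:=1+\ln(1/p_{\min})$, where $p_{\min}$ is the smallest of all eigenvalues of $\rho$ and $\sigma$.

\smallskip\noindent
\textbf{Theorem 2.} \emph{For any rule satisfying (A1)--(A3), any pair and any $0<\alpha<1$, one has $M(\alpha)>0$ and}
\begin{equation}
\big|\ln M(\alpha)-\ln Z(\alpha)\big|\le\Big(3k+\frac{4}{1-\alpha}\Big)\sqrt{\ell}.
\label{eq:oneshot}
\end{equation}

Our third result identifies the catalysts. Prepare a spin-$\tfrac12$ up or down, measure it along a uniformly random axis, and record the resulting direction $\mathbf n$. The variable $u=(1+n_z)/2\in(0,1)$ has density $2u$ or $2(1-u)$, respectively. The entropy production of this classical pair is
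\begin{equation}
K_\star:=\ln\frac{u}{1-u},\qquad u\sim2u\,du,\qquad \E K_\star=1 .
\label{eq:Kstar}
\end{equation}

\smallskip\noindent
\textbf{Theorem 3.} \emph{For the TPM rule, a catalyst serves every process if and only if it is distributed as $K_\star+K'$, where $K'$ is a catalyst independent of $K_\star$.}
\smallskip

The closest earlier result is due to Hovhannisyan and Imparato \cite{HI}. They showed that, among state-independent measurements of work and for generic spectra, only TPM gives the Jarzynski equality and the correct mean for thermal states at all temperatures. They also constructed a state-dependent alternative with both properties. Theorem~1 has different hypotheses, and it covers state-dependent and quasiprobabilistic definitions. Axiomatic characterizations of quantum relative entropy \cite{Matsumoto10,WGE,Longo} determine the mean; here we take the mean as given and determine the distribution. For the particular rule built from Neyman--Pearson tests, the many-copy limit of \eqref{eq:oneshot} is known \cite{HT,HMT}.

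\textbf{Formalism.---}
We place a pair between a measurement and a preparation, a method that goes back to Matsumoto \cite{Matsumoto10}. The new ingredient is a preparation containing a single coherent qubit, whose rare events are controlled by (A2).

\emph{Three identities.} Let $N=K-X$, where $X$ is a standard exponential variable independent of $K$. Its distribution function is $\varphi(x)=\E\min\{1,e^{x-K}\}$, so $F^K_\mu(r)=\int\varphi(r-s)\,d\mu(s)$. Thus (A3) says that $S+N$ decreases in the stochastic order. This use of an exponential variable is from Ref.~\cite{MPST}. By \eqref{eq:adm} and Fubini's theorem,
\begin{align}
F^{K+K'}_\mu(r)&=\E\,F^K_\mu(r-K'),\label{eq:sum}\\
\int\big[\varphi(r)-F^K_\mu(r)\big]dr&=\int s\,d\mu(s),\label{eq:area}\\
\int e^{-\alpha r}F^K_\mu(r)\,dr&=\frac{\E e^{-\alpha K}}{\alpha(1-\alpha)}\,M(\alpha),\label{eq:laplace}
\end{align}
where $K'$ is an independent catalyst and $0<\alpha<1$. For \eqref{eq:area}, note that $\varphi(r)-\varphi(r-s)$ has constant sign in $r$ and integral $s$. Jensen's inequality gives $e^{-\E K}\le\E e^{-\alpha K}\le1$.

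Each identity has a direct consequence. By \eqref{eq:sum}, any $J$ processes are served together by a catalyst of cost at most $Jk$. By \eqref{eq:area} and (A2), the area between the initial and final curves $F$ equals the relative entropy lost in the process. By \eqref{eq:laplace}, $M(\alpha)$ never decreases in a process.

\emph{Measurements and preparations.} Optimal binary tests bound $F$ from above, and hence bound $M$ in terms of $Z$. For the opposite bound, take two nearly pure qubit states with squared overlap $w$, and dephase them in the eigenbasis of the second. The resulting classical law has a branch of weight $w$ at $S=\ln w$. Dephasing loses at most $w\ln(1/w)+w$ nats. By \eqref{eq:area}, this area suffices to move the branch up to $S=O(1)$, and no further. Hence $M\gtrsim w$ before dephasing. Every pair can be prepared from such a qubit and classical data, in a way that captures a fraction of order $\ell^{-3}$ of $Z$. The Supplemental Material (SM) carries out these steps and proves Theorem~2.

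\emph{From bounds to uniqueness.} Apply \eqref{eq:oneshot} to $n=2^j$ copies of a pair. By (A4), its left side is multiplied by $n$, while $\ell$ grows by at most a factor $n$. Letting $n\to\infty$ gives $M=Z$ on $(0,1)$. Both functions are analytic for $0<\operatorname{Re}\alpha<1$ and continuous on the closed strip, by \eqref{eq:adm}. They therefore agree on the imaginary axis, and uniqueness of the Fourier transform gives $\mu=\tpm$.

\emph{From the spin to $\chi^2_\lambda$.} For $t>0$,
\begin{equation}
\E\min\{1,te^{-K_\star}\}=2\!\int_0^1\!\min\{u,t(1-u)\}\,du=\frac{t}{1+t}.
\label{eq:gstar}
\end{equation}
This is an instance of the classical representation of $f$-divergences by Bayes errors \cite{LV}. Recall the contrasts \cite{Salazar}
\begin{equation}
\chi^2_\lambda(\rho\|\sigma)=\sum_{ij}\frac{(p_i-q_j)^2}{(1-\lambda)p_i+\lambda q_j}\,|\langle p_i|q_j\rangle|^2 .
\end{equation}
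Put $e^r=\lambda/(1-\lambda)$. With $m=(1-\lambda)p+\lambda q$ one has $pq=m^2+(2\lambda-1)m(p-q)-\lambda(1-\lambda)(p-q)^2$, so \eqref{eq:gstar} gives
\begin{align}
F^{K_\star}_{\tpm}(r)&=\sum_{ij}\frac{\lambda\,p_iq_j\,|\langle p_i|q_j\rangle|^2}{(1-\lambda)p_i+\lambda q_j}\nonumber\\
&=\lambda\big[1-\lambda(1-\lambda)\,\chi^2_\lambda(\rho\|\sigma)\big].
\label{eq:Fchi}
\end{align}
Each $\chi^2_\lambda$ is a Petz $f$-divergence with operator convex generator, so it does not increase under channels \cite{Petz86,HMPB}. Thus $K_\star$ serves every process. The TPM rule plainly satisfies (A1), (A2) and (A4), so Theorem~1 holds for $k\ge1$. For $k<1$ it remains to show that the TPM rule violates (A3). The SM deduces this from Theorem~3.

\textbf{Properties of the characterization---}

\paragraph*{(P1) Positivity and the fluctuation theorem.}
By Theorem~1, a rule satisfying (A1)--(A4) has no negative weights. It also obeys $\mu_{\rho,\sigma}(\{s\})=e^{s}\mu_{\sigma,\rho}(\{-s\})$ and $\langle e^{-S}\rangle=1$.

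\paragraph*{(P2) The contrasts are forced as well.}
By Theorem~3 and Eqs.~\eqref{eq:sum} and \eqref{eq:Fchi}, the second law attached to any universal catalyst is an average of the monotonicity laws of the $\chi^2_\lambda$. The only universal catalyst of cost one is $K_\star$, since a catalyst of cost zero vanishes almost surely. No finite classical system is universal, since $K_\star+K'$ has a density.

\paragraph*{(P3) No requirement can be dropped.}
For $k\ge1$, each of the following rules differs from TPM and satisfies the other three requirements.

Without (A1): the point mass at $D(\rho\|\sigma)$.

Without (A2): the law $\sum_xx\Tr(\sigma\Pi_x)\,\delta_{\ln x}$, where $\sum_xx\Pi_x$ is the spectral decomposition of $\sigma^{-1/2}\rho\,\sigma^{-1/2}$ \cite{Matsumoto13}. The geodesic laws of Ref.~\cite{Capel} give a continuum of further examples. Their operator convex divergences are monotone, so $K_\star$ serves them.

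Without (A3): the spectral law of $\ln\rho-\ln\sigma$ in the state $\rho$. Another example has $M(\alpha)=\Tr e^{(1-\alpha)\ln\rho+\alpha\ln\sigma}$ \cite{JOPP}, which defines a probability law by Stahl's theorem \cite{Stahl}.

Without (A4): the Neyman--Pearson law, defined by $F^0_\mu(r)=\tfrac12\Tr(\rho+e^r\sigma-|\rho-e^r\sigma|)$ \cite{HT,HMT}. It needs no catalyst, and its mean is $D$ by Frenkel's formula \cite{Frenkel}.

\paragraph*{(P4) Growing budgets.}
Let the budget be a finite nondecreasing function $k(d)=o(\ln d)$, where $d$ is the larger of the input and output dimensions of the process. Then TPM is still the only possible rule (see SM).

\paragraph*{(P5) Infinite systems.}
Consider faithful normal states with finite relative entropy on a von Neumann algebra generated by increasing matrix algebras, as for an infinite spin chain. Requirement (A2), together with (A3) for the restrictions to these algebras, forces the spectral law of the relative modular operator. The SM gives the precise statement and proof.

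\textbf{Application: Work, Large Deviations and Divergences---}

\emph{Nonequilibrium lag.}
A system starts in the Gibbs state $\rho_i^{th}$ of $H_i$ and is driven by a unitary $V$ to the Hamiltonian $H_f$. The relevant pair is $\rho=V\rho_i^{th}V^\dagger$ and $\sigma=\rho_f^{th}$, with $S=\beta(W-\Delta F)$ \cite{Landi}. Every pair arises in this way. Suppose the distribution of dissipated work $S$ depends on the protocol only through the pair and satisfies (A1)--(A4). Then it is the distribution obtained by measuring the energy before and after the drive.

The work operator $V^\dagger H_fV-H_i$ \cite{AN2005} corresponds to the spectral law of $\ln\rho-\ln\sigma$. By (P3) and Theorem~1, it violates (A3) for every finite budget.

\emph{Many-body large deviations.}
Take $n$ sites of fixed dimension, fixed $\beta$, arbitrary interactions with $\|H_i\|,\|H_f\|=O(n)$, and any drive. Then $\ell=O(n)$. For every rule obeying (A1)--(A3), additive or not, Theorem~2 gives
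\begin{equation}
\frac1n\ln\langle e^{-\alpha S}\rangle=\frac1n\ln\Tr\rho^{1-\alpha}\sigma^\alpha+O(n^{-1/2})
\end{equation}
at each fixed $\alpha\in(0,1)$. In particular, the fluctuation symmetry under $\alpha\leftrightarrow1-\alpha$, $\rho\leftrightarrow\sigma$ holds for all these rules at the extensive scale.

\emph{Petz $f$-divergences.}
Suppose each pair $(\rho,\sigma)$ is represented by strictly positive distributions $(P,Q)$ on a finite set. Assume that commuting states are represented by their joint spectra, that the relative entropy is preserved, and that two copies have the likelihood-ratio law of $(P\otimes P,Q\otimes Q)$. Assume also that no $\chi^2_\lambda(P\|Q)$ increases under quantum channels. The classical case of \eqref{eq:Fchi} then gives (A3) with $k=1$. By Theorem~1, for every $f$,
\begin{equation}
\sum_xQ_x\,f\Big(\frac{P_x}{Q_x}\Big)=\sum_{ij}q_j\,|\langle p_i|q_j\rangle|^2f\Big(\frac{p_i}{q_j}\Big).
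\end{equation}
The right side is the Petz divergence. Thus the NS bridge is the only one with these properties, up to the law of the likelihood ratio.

\emph{Uncertainty relation.}
Measuring an observable is a process. The second law for $K_\star$, followed by the classical Chapman--Robbins inequality, gives the bound of Ref.~\cite{Salazar},
\begin{equation}
\chi^2_\lambda(\rho\|\sigma)\ge\frac{x^2}{(1-\lambda)y+\lambda z+\lambda(1-\lambda)x^2},
\end{equation}
where $x$ is the difference of the means and $y,z$ are the variances in $\rho,\sigma$. The universal TUR is therefore a consequence of the second law for the cheapest universal catalyst.

\textbf{Conclusions---}
Among definitions of fluctuating entropy production that depend on a pair of states, the classical limit, the correct average, additivity and a catalytic second law leave only the TPM statistics. Coherence then costs exactly $k_BT$ of catalytic free energy in the worst case, whatever the size of the system.

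The results concern the pair $(\rho,\sigma)$ alone. They do not address work for initial states that are coherent in energy, where the initial Hamiltonian is additional data and no-go theorems apply \cite{Perarnau,HI}. We also leave open the classification of rules with a mean other than $D$.

\clearpage
\onecolumngrid
\begin{center}
\textbf{\large Supplemental Material: A Catalytic Second Law Singles Out the Two-Point-Measurement Statistics of Entropy Production}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{Measurements and the upper bound}

\noindent\textbf{Standing assumptions and notation.}
In this section and the next, the rule satisfies (A1)--(A3) and $\alpha\in(0,1)$ is fixed. For a commuting pair with entries $P_x,Q_x$, requirement (A1) gives
\begin{equation}
F^K(r)=\sum_x\E\min\{P_x,\,e^{r-K}Q_x\}=\sum_xP_x\,\varphi\Big(r-\ln\frac{P_x}{Q_x}\Big)\ \ge0 .
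\label{S:classical}
\end{equation}
We use the trace inequality of Audenaert \emph{et al.}\ \cite{Audenaert}: for positive semidefinite $A,B$,
\begin{equation}
\tfrac12\Tr\big(A+B-|A-B|\big)\le\Tr A^{1-\alpha}B^\alpha .
\label{S:aud}
\end{equation}
Its left side equals $\Tr A(I-T)+\Tr BT$, where $T$ projects onto the positive eigenspaces of $A-B$.

\medskip
\noindent\textbf{Lemma 1} (Upper bound).
\emph{For every pair and every integer $J\ge1$,}
\begin{equation}
M(\alpha)\le3\ell\,\exp\Big[(J+1)k+\frac{2\ell}{(1-\alpha)J}\Big]\,Z(\alpha).
\label{S:upper}
\end{equation}

\begin{proof}
Put $R=\ell/[\alpha(1-\alpha)]$ and $r_j=-R+2Rj/J$ for $j=1,\dots,J$. Let $T_j$ project onto the positive eigenspaces of $\rho-e^{r_j}\sigma$. The measurement $\{T_j,I-T_j\}$, with any zero outcome omitted, is a process with commuting output. So is the trace map onto the one-dimensional pair. By \eqref{eq:sum}, one catalyst $K$ with $\E K\le(J+1)k$ serves all these $J+1$ processes. Write $F=F^K_{\mu_{\rho,\sigma}}$.

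The trace map and $\E e^{-K}\le1$ give $F(r)\le\min\{1,e^r\}$ for all $r$. For $|r|\le R$, choose $j$ with $r\le r_j\le r+2R/J$. By \eqref{S:classical} and \eqref{S:aud},
\[
F(r)\le\Tr\rho(I-T_j)+e^{r}\Tr\sigma T_j
\le\Tr\rho(I-T_j)+e^{r_j}\Tr\sigma T_j
\le e^{\alpha r_j}Z\le e^{\alpha r}e^{2\alpha R/J}Z .
\]
Also $Z\ge p_{\min}^\alpha\Tr\rho^{1-\alpha}\ge e^{-\ell}$, and both $\alpha R$ and $(1-\alpha)R$ are at least $\ell$. Hence
\[
\int e^{-\alpha r}F(r)\,dr\le2Re^{2\alpha R/J}Z+\frac{e^{-\alpha R}}{\alpha}+\frac{e^{-(1-\alpha)R}}{1-\alpha}
\le\frac{3\ell\,e^{2\alpha R/J}}{\alpha(1-\alpha)}\,Z .
\]
Now use \eqref{eq:laplace} and $\E e^{-\alpha K}\ge e^{-(J+1)k}$.
\end{proof}

\section*{Preparations and the lower bound}

\noindent\textbf{Lemma 2} (Classical preparation).
\emph{For positive definite $A,B$ there are states $\tau_1,\tau_2$ and positive numbers $x_1,x_2,y_1,y_2$ with $A=x_1\tau_1+x_2\tau_2$ and $B=y_1\tau_1+y_2\tau_2$. In particular, every pair is the output of a process with commuting two-dimensional input.}

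\begin{proof}
For small $t>0$, the operators $C_1=(A-tB)/(1-t^2)$ and $C_2=(B-tA)/(1-t^2)$ are positive definite. They satisfy $A=C_1+tC_2$ and $B=tC_1+C_2$. Take $\tau_i=C_i/\Tr C_i$. For the last statement, use the channel that measures $i$ and prepares $\tau_i$.
\end{proof}

The next lemma is the only place in the proof of Theorem~2 where (A2) is used.

\medskip
\noindent\textbf{Lemma 3} (Rare branch).
\emph{Let $0<w\le1$ and $|\psi\rangle=\sqrt w\,|0\rangle+\sqrt{1-w}\,|1\rangle$. Let $(\rho,\sigma)$ be a pair and $\Lambda$ a channel from a qubit to its Hilbert space. Suppose $a,b>0$ are such that $\rho-a\Lambda(\proj\psi)$ and $\sigma-b\Lambda(\proj0)$ are positive definite. Then}
\begin{equation}
M(\alpha)\ge(1-\alpha)\,e^{-2k}\,a^{1-\alpha}b^{\alpha}\,w .
\label{S:branch}
\end{equation}

\begin{proof}
\emph{A four-level preparation.}
Put $\psi_\eta=(1-\eta)\proj\psi+\eta I/2$ and $\omega_\eta=(1-\eta)\proj0+\eta I/2$. For small $\eta>0$, the operators $A=\rho-a\Lambda(\psi_\eta)$ and $B=\sigma-b\Lambda(\omega_\eta)$ are still positive definite. Decompose them by Lemma~2 and define the pair
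\[
\hat\rho=a\psi_\eta\oplus\operatorname{diag}(x_1,x_2),\qquad
\hat\sigma=b\,\omega_\eta\oplus\operatorname{diag}(y_1,y_2).
\]
Consider the channel that distinguishes the qubit block and the two remaining levels, applies $\Lambda$ to the block, and prepares $\tau_1,\tau_2$ on the two levels. It takes $(\hat\rho,\hat\sigma)$ to $(\rho,\sigma)$. By \eqref{eq:laplace}, $M\ge\hat M$, where $\hat M$ belongs to $(\hat\rho,\hat\sigma)$.

\emph{Dephasing.}
Dephasing in the standard basis fixes $\hat\sigma$ and takes $\hat\rho$ to its diagonal $\check\rho$. Choose a catalyst $K$ of cost $\kappa\le2k$ that serves this process and also the classical preparation of $(\hat\rho,\hat\sigma)$ from Lemma~2. Let $\hat F$ and $\check F$ be the functions \eqref{eq:F} before and after dephasing. By \eqref{S:classical},
\[
0\le\hat F\le\check F .
\]
Set $w_\eta=\langle0|\psi_\eta|0\rangle$ and $b_\eta=b(1-\eta/2)$, and let $H$ denote the von Neumann entropy. By \eqref{eq:area} and (A2),
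\begin{equation}
\int(\check F-\hat F)\,dr=D(\hat\rho\|\hat\sigma)-D(\check\rho\|\hat\sigma)=H(\check\rho)-H(\hat\rho)\le a\,w_\eta\,(1-\ln w_\eta).
\label{S:loss}
\end{equation}
Indeed, $H(\check\rho)-H(\hat\rho)=a[-w_\eta\ln w_\eta-(1-w_\eta)\ln(1-w_\eta)-H(\psi_\eta)]$, and $-(1-v)\ln(1-v)\le v$.

\emph{Locating the branch.}
Keeping only the level $|0\rangle$ in \eqref{S:classical} gives $\check F(r)\ge aw_\eta\,\varphi(r-s_0)$, with $s_0=\ln(aw_\eta/b_\eta)$. Since $\varphi$ is the distribution function of $N$ and $\E N=\kappa-1$,
\[
\int_{-\infty}^R\varphi(r-s_0)\,dr=\E(R-s_0-N)_+\ge R-s_0-\kappa+1
\]
for every real $R$. When we subtract \eqref{S:loss}, the terms in $\ln w_\eta$ cancel:
\[
\int_{-\infty}^R\hat F(r)\,dr\ge a\,w_\eta\,(R-R_0),\qquad R_0:=\ln\frac{a}{b_\eta}+\kappa .
\]
As $\hat F\ge0$, Tonelli's theorem yields
\[
\int e^{-\alpha r}\hat F(r)\,dr
=\alpha\int e^{-\alpha R}\int_{-\infty}^R\hat F(r)\,dr\,dR
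\ge\alpha\,aw_\eta\int_{R_0}^\infty(R-R_0)e^{-\alpha R}\,dR
=\frac{aw_\eta\,e^{-\alpha R_0}}{\alpha}.
\]
By \eqref{eq:laplace} and $\E e^{-\alpha K}\le1$, we obtain $M\ge\hat M\ge(1-\alpha)e^{-2k}a^{1-\alpha}b_\eta^\alpha w_\eta$. The left side does not depend on $\eta$, so we may let $\eta\to0$.
\end{proof}

\noindent\textbf{Lemma 4} (Lower bound).
\emph{For every pair,}
\begin{equation}
M(\alpha)\ge(1-\alpha)\,e^{-2k-1}\,\ell^{-3}\,Z(\alpha).
\label{S:lower}
\end{equation}

\begin{proof}
For integers $i,j\ge0$, let $\Pi_i$ and $\Pi'_j$ be the spectral projectors of $\rho$ and $\sigma$ for the intervals $(e^{-i-1},e^{-i}]$ and $(e^{-j-1},e^{-j}]$. At most $\ell$ projectors of each family are nonzero, and $Z\le\sum_{ij}e^{-(1-\alpha)i-\alpha j}\Tr\Pi_i\Pi'_j$. Fix $i,j$ with
\[
e^{-(1-\alpha)i-\alpha j}\Tr\Pi_i\Pi'_j\ge Z/\ell^2 .
\]
Take a singular value decomposition $\Pi_i\Pi'_j=\sum_n\sqrt{w_n}\,|e_n\rangle\!\langle f_n|$ with $w_1\ge w_2\ge\dots>0$. The $e_n$ are orthonormal in the range of $\Pi_i$, and the $f_n$ are orthonormal in the range of $\Pi'_j$. Thus $\langle e_n|f_n\rangle=\langle e_n|\Pi_i\Pi_j'|f_n\rangle=\sqrt{w_n}$. Choose $m$ to maximize $mw_m$. The dimension $d$ is at most $1/p_{\min}$, so
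\[
\Tr\Pi_i\Pi'_j=\sum_nw_n\le mw_m\sum_{n\le d}\frac1n\le\ell\,mw_m .
\]

With an ancilla $\mathbb C^{m+1}$, define the unit vectors
\[
|\Psi\rangle=\frac1{\sqrt m}\sum_{n\le m}|e_n\rangle|n\rangle,\qquad
|\Omega\rangle=\frac1{\sqrt m}\sum_{n\le m}|f_n\rangle|n\rangle .
\]
Their overlap is $\sqrt w:=m^{-1}\sum_{n\le m}\sqrt{w_n}\ge\sqrt{w_m}$. There is therefore an isometry from a qubit with $|0\rangle\mapsto|\Omega\rangle$ and $|\psi\rangle\mapsto|\Psi\rangle$. Let $\Lambda$ be this isometry followed by the trace over the ancilla.

Put $a=me^{-i-1}$ and $b=me^{-j-1}$. Then $a\Lambda(\proj\psi)\le e^{-i-1}\Pi_i$, and $\rho-e^{-i-1}\Pi_i$ is positive definite. The same holds for $b\Lambda(\proj0)$ and $\sigma$, with $\Pi'_j$. Lemma~3 applies, and
\[
a^{1-\alpha}b^\alpha w\ge e^{-1}\,e^{-(1-\alpha)i-\alpha j}\,mw_m\ge\frac{Z}{e\,\ell^3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem 2]
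Lemma~4 gives $M>0$. Take $J=\lceil\sqrt\ell\,\rceil$ in Lemma~1. Since $\ell\ge1$, we have $J+1\le3\sqrt\ell$, $\ln3\ell\le2\sqrt\ell$ and $\ln\ell\le\sqrt\ell$. Hence
\[
\ln\frac MZ\le\Big(3k+\frac2{1-\alpha}+2\Big)\sqrt\ell,\qquad
\ln\frac ZM\le2k+1+\ln\frac1{1-\alpha}+3\ln\ell\le\Big(2k+\frac1{1-\alpha}+3\Big)\sqrt\ell .
\]
Both bounds are at most the right side of \eqref{eq:oneshot}.
\end{proof}

\begin{proof}[Proof of (P4)]
In Lemma~3 the cost matters only for two processes in dimension at most four. The inequality $M\ge\hat M$ holds whatever the cost of its catalyst. So \eqref{S:lower} holds with $k(4)$, while \eqref{S:upper} holds with $k(d)$. Apply both to $n=2^j$ copies of a pair, take $n$th roots, and let $n\to\infty$ at fixed $J$. Since $k(d^n)/n\to0$, this gives $Z\le M\le Z\exp[2\ell/((1-\alpha)J)]$. Letting $J\to\infty$ gives $M=Z$, and hence $\mu=\tpm$.
\end{proof}

\section*{Universal catalysts and the one-nat threshold}

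In this section the rule is $\tpm$. For a catalyst $K$, put $g_K(t)=\E\min\{1,te^{-K}\}$. This function is continuous, takes values in $[0,1]$, and has limits $0$ and $1$ at $t=0$ and $t=\infty$. It determines the law of $K$, because its right derivative is $\E[e^{-K};K>\ln t]$. By \eqref{eq:tpm},
\begin{equation}
F^K_{\tpm_{\rho,\sigma}}(\ln\gamma)=\sum_ip_i\,\langle p_i|\,g_K(\gamma\sigma/p_i)\,|p_i\rangle,\qquad\gamma>0.
\label{S:Fg}
\end{equation}
We use L\"owner's theorem \cite{Bhatia}: every operator monotone function $g:(0,\infty)\to[0,\infty)$ has the form
\begin{equation}
g(t)=c_0+c_1t+\int_{(0,\infty)}\frac{t}{t+c}\,d\pi(c),
\label{S:loewner}
\end{equation}
with $c_0,c_1\ge0$ and a positive measure $\pi$.

\begin{proof}[Proof of Theorem 3]
Sufficiency follows from \eqref{eq:Fchi} and \eqref{eq:sum}. Conversely, let $K$ serve every process. Take $d\times d$ matrices $A,B$ with $A$ and $B-A$ positive definite, and a unit vector $\psi$. With $\gamma=\Tr B$ and $0<\eta<1$, define
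\[
\rho=(1-\eta)\big(\proj\psi\oplus0\big)+\frac{\eta}{2d}\,I,\qquad
\sigma=\frac{A\oplus(B-A)}{\gamma}.
\]
Tracing out the block label gives $\rho'=(1-\eta)\proj\psi+\eta I/d$ and $\sigma'=B/\gamma$. As $\eta\to0$, only the top eigenvector contributes to \eqref{S:Fg}, since $g_K$ is bounded. In the limit,
\[
\langle\psi|g_K(A)|\psi\rangle\le\langle\psi|g_K(B)|\psi\rangle .
\]
By continuity, this extends to positive semidefinite $B-A$. Thus $g_K$ is operator monotone.

In \eqref{S:loewner}, the limits of $g_K$ force $c_0=c_1=0$ and make $\pi$ a probability measure. Let $K'=\ln c$, with $c$ distributed by $\pi$ and independent of $K_\star$. By \eqref{eq:gstar},
\[
g_K(t)=\E\,\frac{te^{-K'}}{1+te^{-K'}}=g_{K_\star+K'}(t).
\]
So $K$ is distributed as $K_\star+K'$. The variable $K'$ is integrable because $K$ and $K_\star$ are. Finally, $\E e^{-K_\star}=1$ gives $\E e^{-K'}=\E e^{-K}\le1$, so $K'$ is a catalyst.
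\end{proof}

Requirement (A3) lets the catalyst depend on the process. The next lemma shows that this freedom does not lower the worst-case cost.

\medskip
\noindent\textbf{Lemma 5} (Common catalyst).
\emph{If the TPM rule satisfies (A3) with budget $k$, then a single catalyst of cost at most $k$ serves every process.}

\begin{proof}
Let $\mathcal K$ be the set of laws of catalysts of cost at most $k$. On this set the negative part satisfies $\E K_-\le\E e^{-K}\le1$, so $\E|K|\le k+2$ and $\mathcal K$ is tight. It is also weakly closed. Indeed, $\E e^{-K}$ and $\E K_+$ are weakly lower semicontinuous, and the negative parts are uniformly integrable. Hence $\mathcal K$ is weakly compact.

For a process $\mathcal P$, let $h_{\mathcal P}$ be the final minus the initial value of $F^0$, the function \eqref{eq:F} without a catalyst. It is continuous, with $|h_{\mathcal P}|\le1$. It has compact support, because $F^0(r)$ equals $1$ for large $r$ and $e^r$ for very negative $r$. A catalyst $K$ serves $\mathcal P$ exactly when $\E h_{\mathcal P}(r-K)\ge0$ for all $r$. The sets
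\[
\{K\in\mathcal K:\ \E h_{\mathcal P}(r-K)\ge-\varepsilon\},\qquad\varepsilon>0,
\]
are closed. By compactness, it suffices to show that any finitely many of them intersect.

Fix $(\mathcal P_1,r_1),\dots,(\mathcal P_J,r_J)$, with input pairs $(\rho_j,\sigma_j)$. For $L>0$ put $t_j=jL+t_0$, where $t_0$ is chosen so that $\sum_je^{-t_j}=J$. Consider the pair
\[
\rho=\frac1J\bigoplus_j\rho_j,\qquad\sigma=\frac1J\bigoplus_je^{-t_j}\sigma_j,
\]
and apply the channel of $\mathcal P_j$ on block $j$, keeping the label. Before and after, the TPM law is the average of the block laws shifted by $t_j$. This process therefore has $h(r)=J^{-1}\sum_ih_{\mathcal P_i}(r-t_i)$. Let $K\in\mathcal K$ serve it. At $r=r_j+t_j$ we find
\[
\E h_{\mathcal P_j}(r_j-K)\ge-\sum_{i\ne j}\E h_{\mathcal P_i}\big(r_j+(j-i)L-K\big).
\]
There is a constant $C$, independent of $L$, such that each integrand on the right vanishes unless $|K|\ge L-C$. By Markov's inequality, the right side is at least $-J(k+2)/(L-C)$ for $L>C$. For large $L$ this exceeds $-\varepsilon$, for all $j$ at once.
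\end{proof}

\begin{proof}[Proof of Theorem 1 for $k<1$]
The uniqueness argument of the main text holds for every budget, so a rule satisfying (A1)--(A4) is $\tpm$. By Lemma~5, some catalyst $K$ with $\E K\le k$ serves every process. By Theorem~3,
\[
\E K\ge\E K_\star=\int_0^12u\ln\frac{u}{1-u}\,du=1 .
\]
Hence $k\ge1$.
\end{proof}

\section*{Infinite systems}

Let $\mathcal M$ be a von Neumann algebra generated by an increasing sequence of unital subalgebras $\mathcal M_n$, each a full matrix algebra. Let $\rho,\sigma$ be faithful normal states whose Araki relative entropy $D$ is finite. Write $\mu_n$ and $D_n$ for the TPM law and the relative entropy of their restrictions to $\mathcal M_n$. Let $\nu$ be the spectral measure of $-\ln\Delta_{\sigma|\rho}$ in the vector $\xi_\rho$ representing $\rho$, where $\Delta_{\sigma|\rho}$ is the relative modular operator. It satisfies \eqref{eq:adm}, and its mean is $D$ by definition.

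We use two known facts. First, $D_n\to D$ \cite{OP}. Second, for operator monotone $g\ge0$, the quantity $\langle\xi_\rho,g(\Delta_{\sigma|\rho})\xi_\rho\rangle$ does not decrease under restriction to a subalgebra \cite{Petz85}.

\medskip
\noindent\textbf{Proposition} (Property P5).
\emph{Let $\mu$ be a real signed measure satisfying \eqref{eq:adm}, with mean $D$, and let $k<\infty$. Suppose that for each $n$ some catalyst $K$ of cost at most $k$ satisfies $F^K_\mu\le F^K_{\mu_n}$. Then $\mu=\nu$.}

\begin{proof}
By \eqref{eq:area}, the nonnegative function $G_n=F^K_{\mu_n}-F^K_\mu$ has integral $D-D_n$. It is the distribution function of $\mu_n-\mu$ convolved with the law of $N$, a finite signed measure of total mass zero. Integration by parts gives, for real $t$,
\[
\Big|\int e^{its}\,d(\mu_n-\mu)(s)\Big|\,\big|\E e^{itN}\big|=\Big|t\int e^{itr}G_n(r)\,dr\Big|\le|t|\,(D-D_n).
\]
Since $\E|N|\le k+3$, we have $|\E e^{itN}|\ge\frac12$ for $|t|\le1/(2k+6)$. On this interval, the Fourier transforms of $\mu_n$ therefore converge to that of $\mu$.

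The measure $\nu$ satisfies the same hypotheses with $K_\star$. This follows from \eqref{eq:gstar} and the second fact above, applied to $g(x)=e^rx/(1+e^rx)$. Hence the Fourier transforms of $\mu$ and $\nu$ agree near zero.

The function $z\mapsto\int e^{-zs}\,d(\mu-\nu)(s)$ is analytic for $0<\operatorname{Re}z<1$, continuous on the closed strip, and zero on a segment of the imaginary axis. By Schwarz reflection it vanishes identically, so $\mu=\nu$.
\end{proof}

\end{document}
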